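\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\operatorname{eff}}

\title[Minimax trimming of tail index estimators]{Minimax trimming of tail index estimators for censored heavy-tailed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether it can be optimal to discard order statistics, as the lower-trimmed Hill estimator does, and how many should be discarded. The survival function is assumed to lie within a known relative distance $Dx^{-\beta}$ of an unknown Pareto tail, without any smoothness. The data may be right-censored by an independent variable with a regularly varying tail. For the criterion that bounds the probabilities of over- and underestimation by a given level, we find the exact local asymptotic minimax error among all estimators. It is attained by an explicit kernel that gives weight zero to the sizes of a block of intermediate order statistics. At the Pareto distribution, all minimax estimators are asymptotically equivalent. The lower-trimmed Hill estimator, with an explicit trimming fraction and a modified censoring correction, has worst-case efficiency above $96\%$ for all parameter values. For second-order parameter $-1$ its efficiency is $99.8\%$, against $36\%$ for the Hill estimator at the best constant multiple of the rate-optimal sample fraction.
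\end{abstract}

\maketitle

\section{Introduction}

Estimation of the extreme value index from right-censored data goes back to \cite{B07} and \cite{E08}. Many weighted estimators have since been proposed for heavy tails, see for instance \cite{WW14}, \cite{BAB21} and \cite{NGM26}. The variable of interest $X>0$ has survival function
\[
\overline F(x)=x^{-1/\xi}\ell(x),\qquad \xi>0,
\]
with $\ell$ slowly varying, and one observes $n$ independent copies of
\[
Z=\min\{X,C\},\qquad e=1\{X\le C\}.
\]
The censoring variable $C\in(0,\infty]$ is independent of $X$. We only assume that its survival function $\overline G$ is regularly varying with index $-1/\xi_c$, where $0<\xi_c\le\infty$. Complete data correspond to $\overline G\equiv1$. Put
\[
\xi_z=(1/\xi+1/\xi_c)^{-1},\qquad p=\xi_z/\xi\in(0,1].
\]
Let $Z_{(1)}\ge\dots\ge Z_{(n)}$ be the ordered observations and $e_{(j)}$ their indicators. Within a tie, censored observations count as the larger ones. We write $V_j=j\log(Z_{(j)}/Z_{(j+1)})$ and $p_k=k^{-1}\sum_{j\le k}e_{(j)}$.

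Extending a construction of \cite{BAB20} for complete data, \cite{BAB21} introduced the lower-trimmed Hill estimator
\begin{equation}\label{Hbk}
H_{b,k}=\frac{b^{-1}\sum_{i=1}^b\log(Z_{(i)}/Z_{(k+1)})}{p_k\,\big(1+\sum_{j=b+1}^k j^{-1}\big)},\qquad b\le k<n.
\end{equation}
It keeps the $b$ largest observations and the threshold, and drops the sizes of those in between. The choice $b=k$ gives the Hill estimator $H_k$ adapted to censoring. In these papers trimming is an intermediate step: the trajectory $b\mapsto H_{b,k}$ is averaged, or its flatness is used to select $k$. One may ask whether trimming is worthwhile in itself. Is there a natural model in which the best estimator must ignore intermediate order statistics, and what is then the right $b$?

The known optimality results give no sign of this. Under a second-order expansion of $\ell$, the best non-negative kernel of \cite{CDM85} leaves out no block of data. In neighbourhoods of the Pareto law defined through the density, \cite{D01} obtained nearly shortest confidence intervals and found those based on the Hill estimator to be only a little longer. We show that the picture changes when only the distribution function is constrained:
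\begin{equation}\label{band}
\big|\log(\ell(x)/c)\big|\le Dx^{-\beta},\qquad x\ge x_0 .
\end{equation}
Here $D,\beta,x_0>0$ are given and $\xi,c>0$ are unknown. Up to parametrization, this is the second-order Pareto class of \cite{CK14,CK15}, who point out that it accommodates rounded and discrete data. Optimal rates for complete data are known from these papers and \cite{HW84}. Further lower bounds and uniformly valid intervals in related classes are given in \cite{N14}, \cite{SW22} and \cite{Hon26}. To our knowledge, neither an exact minimax constant nor an optimal estimator is known under \eqref{band}, even without censoring.

In this paper we find both, for the quantile criterion defined in Section~\ref{s2}. Section~\ref{s3} gives an expansion of kernel estimators that is locally uniform over \eqref{band} and holds for every $p\in(0,1]$. In Section~\ref{s4} we derive the optimal kernel, which turns out to be a trimmed one. We also show that \eqref{Hbk}, with a modified denominator and an explicit ratio $b/k$, always comes within $4\%$ of its efficiency. In Section~\ref{s5} we prove that no estimator does better than the optimal kernel, and that any estimator doing as well is asymptotically equivalent to it at the Pareto law. Section~\ref{s6} gives numerical values.

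The general strategy is classical. The criterion and its reduction to a test between two distributions are due to \cite{H68}. Matching a linear estimator with a hardest one-dimensional submodel is the method of \cite{Do94}, see also \cite{AK18}. Least favourable laws that follow one edge of a band and then cross to the other appear for the location problem in \cite{H64}. Our contribution is the solution of the tail problem and its connection with trimming.

\section{Trimmed estimators and their worst-case error}\label{s2}

\subsection{Weighting sizes and indicators alike}
A \emph{kernel} is an absolutely continuous function $K$ on $[0,1]$ with $\int_0^1K=1$, extended by zero to $(1,\infty)$. It may take negative values. We consider the weighted ratio of exposure to occurrences
\begin{equation}\label{HK}
\widehat H_k^K=\frac{\sum_{j=1}^kK(j/k)V_j}{\sum_{j=1}^kK(j/k)e_{(j)}} .
\end{equation}
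Estimators are given an arbitrary value where they are undefined. With $w(u)=uK(u)$, the numerator equals
\begin{equation}\label{abel}
k\sum_{j=1}^{k+1}\Big\{w\Big(\frac jk\Big)-w\Big(\frac{j-1}k\Big)\Big\}\log Z_{(j)} .
\end{equation}
Sizes are therefore trimmed on intervals where $w$ is constant.

The kernel $K=1$ gives $H_k$. The kernel
\[
K_\tau(u)=\frac1{(1+\log(1/\tau))\max\{u,\tau\}},\qquad 0<\tau\le1,
\]
with $\tau=b/k$ gives
\begin{equation}\label{trim}
\widehat H_{b,k}=\frac{b^{-1}\sum_{i=1}^b\log(Z_{(i)}/Z_{(k+1)})}{p_b+\sum_{j=b+1}^ke_{(j)}/j}.
\end{equation}
For complete data this is \eqref{Hbk}. Under censoring, the indicators now receive the same weights as the $V_j$. Corollary~\ref{labels} explains why we do not work with $p_k$ alone.

\subsection{The error criterion}
Let $\mathcal F$ be the set of all distributions on $(0,\infty)$, continuous or not, that satisfy \eqref{band} for some $\xi,c>0$. Fix $G$, and fix a point $(\xi,c)$ with $cx_0^{-1/\xi}\le1$. Then the Pareto law $\overline F_0(x)=\min\{1,cx^{-1/\xi}\}$ lies in $\mathcal F$. The quantities $\xi_z$, $p$ and
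\[
r=\beta\xi_z
\]
refer to this point, and $-r$ plays the role of the second-order parameter.

Call a sequence $F_n\in\mathcal F$ \emph{admissible} if its parameters $(\xi_n,c_n)$ tend to $(\xi,c)$. For such a sequence define
\[
x_n=\inf\{x>0:\ nc_nx^{-1/\xi_n}\overline G(x)\le D^{-2}x^{2\beta}\},\qquad
\eps_n=Dx_n^{-\beta},\qquad k_n=\eps_n^{-2}.
\]
Then $x_n\to\infty$, and regular variation of $\overline G$ gives
\begin{equation}\label{rv}
\frac n{k_n}\,\overline F_n(x_ny)\,\overline G(x_ny)\to y^{-1/\xi_z},\qquad y>0.
\end{equation}
In particular $k_n\to\infty$ and $k_n/n\to0$. For a fixed $F$, the rate $\eps_n$ is regularly varying in $n$ with index $-r/(2r+1)$. We use the scale
\[
t_n(x)=(x/x_n)^{-1/\xi_z},\qquad\text{on which}\qquad Dx^{-\beta}=\eps_nt_n(x)^r .
\]

Fix $\gamma\in(0,1/2)$ and put $z=\Phi^{-1}(1-\gamma)$. For a sequence of estimators $T=(T_n)$ let
\[
R_n=\frac{T_n-\xi_n}{\xi_n\eps_n}.
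\]
The \emph{worst-case error} $Q(T)$ is the infimum of all $q>0$ such that, for every admissible sequence,
\[
\limsup_n\Prob_{F_n}(R_n>q)\le\gamma\qquad\text{and}\qquad\limsup_n\Prob_{F_n}(R_n<-q)\le\gamma .
\]
Thus $Q(T)\eps_n$ is the smallest relative margin that turns $T_n$ into upper and lower confidence limits, each of locally uniform asymptotic level $1-\gamma$.

\section{A uniform asymptotic representation}\label{s3}

In this section the data come from an admissible sequence $F_n$. Since $F_n$ and $G$ may have atoms, we first pass to a scale on which the lifetimes are exactly exponential. Let $\Lambda=-\log\overline F_n$, and realize $X_i=\inf\{x:\Lambda(x)\ge E_i\}$ with independent standard exponential variables $E_i$. Put $W_i=\min\{E_i,\Lambda(C_i)\}$. Then
\[
e_i=1\{E_i\le\Lambda(C_i)\},\qquad \Lambda(Z_i-)\le W_i\le\Lambda(Z_i),
\]
with equality on the right for censored observations. If tied uncensored observations are ordered by their $E_i$, our ordering of the $Z_i$ therefore also orders the $W_i$. Define
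\[
U_j=j(W_{(j)}-W_{(j+1)}),\qquad d_j=U_j-e_{(j)},\qquad
\delta_j=\xi_n^{-1}\log Z_{(j)}-\log c_n-W_{(j)} .
\]
This gives the exact decomposition
\begin{equation}\label{dec}
V_j/\xi_n-e_{(j)}=d_j+j(\delta_j-\delta_{j+1}),
\end{equation}
and \eqref{band} yields
\begin{equation}\label{delta}
|\delta_j|\le\eps_nt_n(Z_{(j)})^r\qquad\text{whenever } Z_{(j)}>x_0 .
\end{equation}

Condition on all $C_i$ and on the identities, values $W$ and indicators of the $n-j$ smallest observations. By lack of memory, the differences $E_i-W_{(j+1)}$ for the other $j$ observations are independent and standard exponential. Hence $U_j=\min\{\mathcal E_j,a_j\}$ and $e_{(j)}=1\{\mathcal E_j\le a_j\}$, where $\mathcal E_j$ is conditionally standard exponential and $a_j\in[0,\infty]$ is determined by the conditioning. Direct integration shows that $U_j$, $e_{(j)}$ and $d_j^2$ all have conditional mean $\pi_j=1-e^{-a_j}$. Read in decreasing order of $j$, the $d_j$ are thus martingale differences with conditional variances $\pi_j$, and $|d_j|\le1+\mathcal E_j$.

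Next we show that, in probability and uniformly for $t$ in bounded intervals,
\begin{equation}\label{lln}
t_n(Z_{(\lfloor tk_n\rfloor+1)})\to t,\qquad
\frac1{k_n}\sum_{j\le tk_n}V_j\to\xi_zt,\qquad
\frac1{k_n}\sum_{j\le tk_n}e_{(j)}\to pt .
\end{equation}
By monotonicity it suffices to treat a fixed $t>0$. The first limit follows from \eqref{rv}, because the number of $Z_i$ above $x_ny$ is binomial.

For the second, note that the left side of \eqref{rv} is at most a constant times $y^{-1/(2\xi)}$ when $y$ is bounded away from zero and $n$ is large. So $k_n^{-1}\sum_i\log_+(Z_i/(x_ny))$ has mean tending to $\xi_zy^{-1/\xi_z}$ and variance $O(1/k_n)$. It is monotone in $y$, and $\sum_{j\le l}V_j=\sum_i\log_+(Z_i/Z_{(l+1)})$. The second limit now follows from the first.

Finally, $\sum_{j\le l}j(\delta_j-\delta_{j+1})=\sum_{j\le l}(\delta_j-\delta_{l+1})$ is $o_p(k_n)$ for $l=\lfloor tk_n\rfloor$, by \eqref{delta}. Hence $k_n^{-1}\sum_{j\le tk_n}U_j\to pt$. Both $U_j-\pi_j$ and $e_{(j)}-\pi_j$ are martingale differences with bounded variances, so the same limit holds for $\pi_j$ and for $e_{(j)}$.

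Partial sums of a martingale difference array converge to Brownian motion when the accumulated conditional variances converge to a linear function and Lindeberg's condition holds \citep[Theorem 18.2]{Bi99}. Applying this to $j=\lfloor t_0k_n\rfloor,\dots,1$ and reversing time, we obtain on every interval $[0,t_0]$
\begin{equation}\label{fclt}
M_n(t)=\eps_n\sum_{j\le tk_n}d_j\ \to_d\ \sqrt p\,\mathbb B(t),
\end{equation}
with $\mathbb B$ a standard Brownian motion.

Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and
\[
B_r(K)=\int_0^1u^r\,|(uK(u))'|\dd u+|K(1)| .
\]
We say that $K_n\to K$ \emph{in variation} if $|K_n(1)-K(1)|+\int_0^1|K_n'-K'|\to0$. Relations \eqref{dec}--\eqref{fclt} lead to the following expansion.

\begin{theorem}\label{rep}
Let $k$ and the kernel $K_n$ be possibly random. Suppose that along every admissible sequence $k/k_n\to\lambda\in(0,\infty)$ and $K_n\to K$ in variation, both in probability. Then $T_n=\widehat H_k^{K_n}$ satisfies
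\begin{equation}\label{exp}
R_n=\frac{\|K\|}{\sqrt{p\lambda}}\,N_n+\frac{\mu_n}p+o_p(1),\qquad |\mu_n|\le\lambda^rB_r(K)+o_p(1),
\end{equation}
where $N_n\to_d\mathcal N(0,1)$. Moreover,
\begin{equation}\label{QK}
Q(T)=\frac{z\|K\|}{\sqrt{p\lambda}}+\frac{\lambda^rB_r(K)}p .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{dec} and summation by parts as in \eqref{abel},
\[
R_n=\frac{\eps_n\sum_{j\le k}K_n(j/k)d_j+(k/k_n)\mu_n}{k_n^{-1}\sum_{j\le k}K_n(j/k)e_{(j)}},
\]
where
\[
\mu_n=\int_0^1\frac{\delta_{\lceil uk\rceil}}{\eps_n}\,(uK_n(u))'\dd u-K_n(1)\frac{\delta_{k+1}}{\eps_n}.
\]
The first term in the numerator equals $K_n(1)M_n(k/k_n)-\int_0^1M_n(uk/k_n)K_n'(u)\dd u$. By \eqref{fclt} it converges in law to $\mathcal N(0,p\lambda\|K\|^2)$. The same identity for the indicators and \eqref{lln} show that the denominator tends to $p\lambda$. The bound on $\mu_n$ follows from \eqref{delta} and \eqref{lln}. This proves \eqref{exp}, and ``$\le$'' in \eqref{QK}.

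For the reverse inequality, take a continuously differentiable $\psi$ with compact support in $(0,\infty)$ and $|\psi(t)|\le t^r$. With $\eps_n$ and $t_n$ computed from $F_0$, put $\overline F_n(x)=\overline F_0(x)\exp\{\eps_n\psi(t_n(x))\}$. For large $n$ this is a continuous member of $\mathcal F$ with parameters $(\xi,c)$, and $\delta_j=\eps_n\psi(t_n(Z_{(j)}))$ when $Z_{(j)}>x_0$. Hence
\begin{equation}\label{mulim}
\mu_n\to_p\int_0^1\psi(\lambda u)(uK(u))'\dd u-K(1)\psi(\lambda).
\end{equation}
By the dual description of the total variation norm, the supremum of the right side over such $\psi$ is $\lambda^rB_r(K)$.
\end{proof}

The right side of \eqref{QK} is smallest when
\begin{equation}\label{kappa}
\lambda^{2r+1}=\kappa(K):=\frac{pz^2\|K\|^2}{4r^2B_r(K)^2},
\end{equation}
and it then equals
\begin{equation}\label{Qopt}
Q_K=\frac{2r+1}p\left(\frac{pz^2\,\Psi_r(K)}{4r^2}\right)^{r/(2r+1)},\qquad
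\Psi_r(K)=\|K\|^2B_r(K)^{1/r}.
\end{equation}

\begin{remark}
In view of the rate $\eps_n$, the sample size needed for a given worst-case error is asymptotically proportional to $\Psi_r(K)$. The worst-case asymptotic mean squared error read off from \eqref{exp} is $\|K\|^2/(p\lambda)+\lambda^{2r}B_r(K)^2/p^2$. Its minimum over $\lambda$ is proportional to $\Psi_r(K)^{2r/(2r+1)}$, so it leads to the same comparison of kernels. The second-order behaviour of $G$ plays no role.
\end{remark}

\section{Optimal choice of the kernel and of the amount of trimming}\label{s4}

\subsection{The optimal kernel}
Let $L>0$ solve
\begin{equation}\label{L}
\frac L2\Big(\coth\frac L2+\tanh\frac{rL}2\Big)=1+\frac1r .
\end{equation}
The left side increases strictly from $1$ to $\infty$, so $L$ is unique and continuous in $r$. Put
\[
s=\frac{rL}{r+1},\qquad y_-=\frac s{1+e^{rL}},\qquad y_+=\frac s{1+e^{-rL}},\qquad u_\pm=y_\pm^{1/r}.
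\]
Then $y_-+y_+=s$ and $u_+=e^Lu_-$. Equation \eqref{L} can be written as
\[
s(1+e^{(r+1)L})=(e^L-1)(1+e^{rL}),
\]
that is, $1+y_-=e^L(1-y_+)$. Hence $u_+<1$ and
\begin{equation}\label{m}
m:=u_-(1+y_-)=u_+(1-y_+),\qquad 1-y_+=\frac s{e^L-1}.
\end{equation}
We can therefore define the continuous function
\begin{equation}\label{h}
h(u)=\begin{cases}
1+u^r,&0\le u\le u_-,\\
m/u,&u_-\le u\le u_+,\\
1-u^r,&u_+\le u\le1,\\
0,&u\ge1.
\end{cases}
\end{equation}
Let $I=\|h\|^2$, $J=\int_0^1h$ and
\[
K_r^*=h/J,\qquad \phi(u)=r\int_0^u\frac{1-h(v)}v\dd v .
\]
By \eqref{abel}, the kernel $K_r^*$ gives weight zero to $\log Z_{(j)}$ for $u_-k+1\le j\le u_+k$.

\begin{lemma}\label{prop}
For every $r>0$:
\begin{enumerate}
\item[(i)] $L\ge2/(r+1)$ and $y_+\ge2/(r+2)$, and $uh(u)$ decreases on $[u_+,1]$;
\item[(ii)] $|\phi(u)|\le u^r$ for all $u\ge0$, with $\phi(u)=-u^r$ on $[0,u_-]$ and $\phi(u)=u^r$ on $[u_+,1]$;
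\item[(iii)] $J=mL+\frac r{r+1}(1-u_++u_-)$ and $I=\frac{2r}{2r+1}J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t=1/(r+1)$ we have $t\coth t+t\tanh rt\le1+t^2/3+rt^2<1+1/r$, so $L\ge2t$. Then $e^L-1\ge L(1+L/2)\ge L(r+2)/(r+1)$, and \eqref{m} gives $1-y_+\le r/(r+2)$. In particular $y_+>1/(r+1)$, so $(uh)'=1-(r+1)u^r<0$ on $(u_+,1)$.

(ii) The formula on $[0,u_-]$ is immediate. By \eqref{m},
\[
\phi(u_+)-\phi(u_-)=r\Big(L-\frac m{u_-}+\frac m{u_+}\Big)=r(L-s)=s .
\]
So $\phi(u_+)=y_+$, and $\phi(u)=u^r$ on $[u_+,1]$. For $u\ge1$ we have $\phi(u)=1+r\log u\in[0,u^r]$.

On $[u_-,u_+]$ we have $m/u\le1+u^r$, which gives $\phi(u)\ge-u^r$. Also $(u^r-\phi(u))'=ru^{-2}\{m-u(1-u^r)\}$ there. The expression in braces is convex, positive at $u_-$ and zero at $u_+$. Hence $u^r-\phi(u)$ first increases and then decreases. It is non-negative at both endpoints, and so throughout.

(iii) On the two outer pieces of $[0,1]$ we have $uh'=r(h-1)$, and on the middle piece $uh'=-h$. From $\int_0^1(uh)'=0$, the integral of $h$ over the outer pieces is $\frac r{r+1}(1-u_++u_-)$. On the middle piece $\int h=mL$ and $\int h^2=ms$. This gives $J$. Since $s=r(L-s)$, the identity $\int uhh'=r\int(h^2-h)$ holds on each of the three pieces. Thus $0=\int_0^1(uh^2)'=I+2r(I-J)$.
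\end{proof}

Let $f$ be absolutely continuous on an interval $[0,\sigma]$ and zero beyond it. Put $B_r(f)=\int_0^\sigma u^r|(uf)'|\dd u+\sigma^{r+1}|f(\sigma)|$. Integration by parts and Lemma~\ref{prop}(ii) give
\begin{equation}\label{dual}
r\int f(1-h)=\sigma f(\sigma)\phi(\sigma)-\int_0^\sigma(uf)'\phi\ \le\ B_r(f).
\end{equation}
Let $\Gamma(f)\ge0$ be the gap in this inequality. By Lemma~\ref{prop}(i) and (ii), $\Gamma(h)=0$. Completing the square,
\begin{equation}\label{square}
2\int f-\|f\|^2-\frac2rB_r(f)=I-\|f-h\|^2-\frac2r\Gamma(f).
\end{equation}
Now let $f(u)=A\sigma^{-1}K(u/\sigma)$, with $A,\sigma>0$, be a \emph{rescaling} of a kernel $K$. The left side of \eqref{square} becomes $2A\{1-\sigma^rB_r(K)/r\}-A^2\|K\|^2/\sigma$. Its maximum over $A$ and $\sigma$ is attained with $\sigma^rB_r(K)=r/(2r+1)$. The maximum equals $I\Psi_r^*/\Psi_r(K)$, where
\[
\Psi_r^*=\frac4I\Big(\frac r{2r+1}\Big)^{2+1/r}.
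\]
Together with \eqref{Qopt}, this proves the following result.

\begin{theorem}\label{kernel}
For every $r>0$ and every kernel $K$,
\begin{equation}\label{eff}
\eff_r(K):=\frac{\Psi_r^*}{\Psi_r(K)}=1-\frac1I\min_f\Big\{\|f-h\|^2+\frac2r\Gamma(f)\Big\},
\end{equation}
where $f$ ranges over the rescalings of $K$. Hence $\eff_r(K)\le1$, with equality if and only if $K$ is a rescaling of $K_r^*$. The smallest value of $Q_K$ is
\begin{equation}\label{Qstar}
Q^*=\frac rp\,\lambda_*^r,\qquad \lambda_*=\Big(\frac{pz^2}{r^2I}\Big)^{1/(2r+1)},
\end{equation}
and in general $Q_K/Q^*=\eff_r(K)^{-r/(2r+1)}$.
\end{theorem}

\subsection{The lower-trimmed Hill estimator}
Direct integration gives
\begin{equation}\label{Psitau}
\Psi_r(K_\tau)=\Big(\frac2\tau-1\Big)\Big(1+\frac{\tau^r}{r+1}\Big)^{1/r}\Big(1+\log\frac1\tau\Big)^{-2-1/r},
\end{equation}
where $\tau=1$ is the Hill estimator. A rescaling of $K_\tau$ can match the middle piece of $h$ exactly. Placing its cut-off where $h$ has fallen to $h(u_+)/2$ leads to the trimming fraction
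\begin{equation}\label{tau}
\tau(r)=\Big(\frac{2y_-}{1+y_+}\Big)^{1/r}.
\end{equation}

\begin{theorem}\label{near}
For every $r>0$ we have $\eff_r(K_{\tau(r)})>0.96$. In contrast, $Q_K/Q^*\to\infty$ as $r\downarrow0$ for every fixed kernel $K$, including that of the Hill estimator.
\end{theorem}

\begin{proof}
Put $\eta=1-y_+$, and define $\sigma\in(u_+,1)$ by $1-\sigma^r=\eta/2$. Then $\tau(r)=u_-/\sigma$, and $f(u)=m/\max\{u,u_-\}$ on $[0,\sigma]$ is a rescaling of $K_{\tau(r)}$. The function $uf$ increases on $[0,u_-]$, where $\phi=-u^r$, and is constant on $[u_-,\sigma]$. Moreover $\phi(\sigma)=\sigma^r$. So $\Gamma(f)=0$, and by \eqref{eff} it suffices to show $\|f-h\|^2<0.04\,I$.

The interval $[0,u_-]$ contributes
\[
A_-=\int_0^{u_-}(y_--u^r)^2\dd u=\frac{2r^2u_-y_-^2}{(r+1)(2r+1)} .
\]
By Lemma~\ref{prop}, $J\ge u_-\{L+r/(r+1)\}\ge u_-(r+2)/(r+1)$. Since $t/(1+e^t)\le0.28$ for all $t$, we have $y_-\le0.28/(r+1)$. Therefore
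\[
\frac{A_-}I\le\frac{ry_-^2}{r+2}\le\frac{0.28^2\,r}{(r+1)^2(r+2)}\le\frac{0.28^2}8<0.01 .
\]

On $[u_-,u_+]$ we have $f=h$. On $[u_+,\sigma]$ we have $0\le f-h\le\eta-h$, and on $(\sigma,1]$ we have $|f-h|=h$. Substitute $1-u^r=\eta v$, for which $|\mathrm du/\mathrm dv|\le\eta/\{r(1-v)\}$. The interval $[u_+,1]$ then contributes
\[
A_+\le\frac{\eta^3}r\int_0^1\frac{\min\{v,1-v\}^2}{1-v}\dd v=\Big(\log2-\frac12\Big)\frac{\eta^3}r .
\]
Since $u_-\ge m(1-y_-)$, we have $I\ge u_-+ms\ge m(1+y_+)=u_+\eta(1+y_+)$. Lemma~\ref{prop}(i) gives $\eta\le r/(r+2)$, $1+y_+\ge(r+4)/(r+2)$ and $u_+\ge(1+r/2)^{-1/r}\ge e^{-1/2}$. Hence
\[
\frac{A_+}I\le\frac{\sqrt e\,(\log2-\frac12)\,r}{(r+2)(r+4)}\le\frac{\sqrt e\,(\log2-\frac12)}{6+4\sqrt2}<0.028 .
\]
This proves the first claim.

For the second, \eqref{Psitau} with $\tau=e^{-1/r}$ gives $(\Psi_r^*)^r\le2^{r+1}e\,r^{2r+1}\to0$, whereas $\Psi_r(K)^r\to B_0(K)>0$.
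\end{proof}

\subsection{Choosing $k$ and $b$ from the data}
For $\kappa>0$ let
\[
\hat k(\kappa)=\max\{k<n:\ kD^2Z_{(k+1)}^{-2\beta}\le\kappa\}.
\]
The quantity compared with $\kappa$ is increasing in $k$ and equals $(k/k_n)\,t_n(Z_{(k+1)})^{2r}$. By \eqref{lln}, $\hat k(\kappa)/k_n\to_p\kappa^{1/(2r+1)}$, locally uniformly in $\kappa$. With $k^\circ=\hat k(1)$, the pilot estimates
\[
\hat p=p_{k^\circ},\qquad \hat r=\frac\beta{k^\circ}\sum_{j\le k^\circ}V_j
\]
are consistent along every admissible sequence, again by \eqref{lln}. Let $\hat\kappa(K)$ be \eqref{kappa} evaluated at $(\hat p,\hat r)$, and define
\begin{align*}
H^*&=\widehat H_k^{K^*_{\hat r}},&&\text{with } k=\hat k\big(\hat\kappa(K^*_{\hat r})\big),\\
H^{\rm trim}&=\widehat H_{b,k},&&\text{with } k=\hat k\big(\hat\kappa(K_{\tau(\hat r)})\big),\quad b=\lceil\tau(\hat r)k\rceil .
\end{align*}
These estimators use $D$, $\beta$ and $\gamma$, but not $\xi$, $c$ or $G$.

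The maps $r\mapsto K_r^*$ and $\tau\mapsto K_\tau$ are continuous in variation by Scheff\'e's lemma, since the derivatives converge almost everywhere and their $L^1$ norms converge. Theorems~\ref{rep}, \ref{kernel} and \ref{near} therefore give
\begin{equation}\label{upper}
Q(H^*)=Q^*,\qquad Q(H^{\rm trim})\le0.96^{-1/2}Q^*<1.021\,Q^* .
\end{equation}

\section{Optimality among all estimators}\label{s5}

In this section $x_n$, $\eps_n$, $k_n$ and $t_n$ are those of $F_0$. Let $g$ be a continuous function on $[0,\infty)$ with compact support. Call $g$ \emph{feasible} if the integral
\[
\psi_g(t)=p\int_0^t\frac{g(0)-g(v)}v\dd v
\]
converges absolutely and $|\psi_g(t)|\le t^r$ for all $t>0$. Define
\[
\overline F_{n,g}(x)=\overline F_0(x)\exp\Big\{p\eps_n\int_{t_n(x)}^\infty\frac{g(v)}v\dd v\Big\}.
\]
This multiplies the hazard rate of $F_0$ by $1-\eps_ng(t_n(x))$, so it is a survival function for large $n$. For some constant $a_g$ and all $x\ge x_0$,
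\[
\overline F_{n,g}(x)=cx^{-1/\xi}\,e^{\eps_na_g}(x/x_n)^{\eps_ng(0)/\xi}\,\exp\{\eps_n\psi_g(t_n(x))\}.
\]
Since $\eps_n\log x_n\to0$, a feasible $g$ gives an admissible sequence with $\xi_n=\xi/(1-\eps_ng(0))$. Its own rate is asymptotically equivalent to $\eps_n$. Writing $Y_n=(T_n-\xi)/(\xi\eps_n)$, we thus have along this sequence
\begin{equation}\label{RY}
R_n=(1+o(1))\{Y_n-g(0)+o(1)\}.
\end{equation}

Let $P_{n,g}$ be the law of the censored sample under $F_{n,g}$, and let $\mathcal L_{n,g}$ be its density with respect to $P_{n,0}$. Then
\[
\log\mathcal L_{n,g}=\sum_{i=1}^n\Big\{p\eps_n\int_{t_n(Z_i)}^\infty\frac{g(v)}v\dd v+e_i\log\big(1-\eps_ng(t_n(Z_i))\big)\Big\},
\]
whose linear part is
\[
\Delta_n(g)=\eps_n\sum_{i=1}^n\Big\{p\int_{t_n(Z_i)}^\infty\frac{g(v)}v\dd v-e_ig(t_n(Z_i))\Big\}.
\]
Under $P_{n,0}$, the terms in the last braces are independent integrals of $-g\circ t_n$ against compensated counting processes. They are centred, with variance
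\[
\E\{e\,g^2(t_n(Z))\}=\int g^2(t_n(x))\,\overline F_0(x)\overline G(x)\frac{\mathrm dx}{\xi x}=\frac{k_n}n\{p\|g\|^2+o(1)\}
\]
by \eqref{rv}. For some $y>0$ they vanish unless $Z_i>x_ny$, and they are at most a constant times $1+\log_+(Z_i/(x_ny))$ in absolute value. Their fourth moments are therefore $O(k_n/n)$. Lyapunov's theorem and a second-order Taylor expansion give, under $P_{n,0}$,
\begin{equation}\label{lan}
\log\mathcal L_{n,g}=\Delta_n(g)-\tfrac12p\|g\|^2+o_p(1),\qquad \Delta_n(g)\to_d\mathcal N(0,p\|g\|^2).
\end{equation}
By linearity, the convergence is joint for finitely many $g$. Le Cam's third lemma then shows that $\log(\mathcal L_{n,g_1}/\mathcal L_{n,g_2})$ is asymptotically $\mathcal N(-v/2,v)$ under $P_{n,g_2}$, with $v=p\|g_1-g_2\|^2$. By the Neyman--Pearson lemma,
\begin{equation}\label{test}
\min_A\{P_{n,g_1}(A^c)+P_{n,g_2}(A)\}\to2\Phi\big(-\tfrac12\sqrt p\,\|g_1-g_2\|\big).
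\end{equation}
The left side is one minus the total variation distance between the two laws.

The least favourable direction is
\[
g_*(t)=Q^*h(t/\lambda_*).
\]
By \eqref{Qstar}, $\psi_{g_*}(t)=\lambda_*^r\phi(t/\lambda_*)$, so $g_*$ is feasible by Lemma~\ref{prop}(ii). Moreover $g_*(0)=Q^*$ and $p\|g_*\|^2=r^2\lambda_*^{2r+1}I/p=z^2$. We arrive at the main result.

\begin{theorem}\label{main}
Let $\overline G$ be regularly varying with index $-1/\xi_c\le0$, let $\gamma\in(0,1/2)$, and let $Q$ be the worst-case error of Section~\ref{s2} over the class \eqref{band} with given $D$ and $\beta$. Let $Q^*$ be as in \eqref{Qstar}.
\begin{enumerate}
\item[(i)] Every sequence of estimators has $Q(T)\ge Q^*$, even if it uses $G$.
\item[(ii)] $Q(H^*)=Q^*$ and $Q(H^{\rm trim})<1.021\,Q^*$.
\item[(iii)] If $Q(T)=Q^*$, then $T_n-H^*=o_p(\eps_n)$ under the Pareto law $F_0$, and hence under all contiguous alternatives.
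\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is \eqref{upper}. For (i), suppose that $Q(T)<aQ^*$ for some $a\in(0,1)$. By \eqref{RY}, the test $\{Y_n>0\}$ between the feasible directions $ag_*$ and $-ag_*$ has both error probabilities at most $\gamma+o(1)$. By \eqref{test} their sum is at least $2\Phi(-az)+o(1)$. This is a contradiction, since $\Phi(-az)>\gamma$.

For (iii), fix $\theta\in\mathbb R$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $[0,t_0]$ and to $0$ on $[t_0+1,\infty)$. Choose $t_0\ge\max\{1,\lambda_*\}$ so large that
\[
\lambda_*^r\{1+r\log(t/\lambda_*)\}+(|\theta|+1)\log t\le t^r,\qquad t\ge t_0 .
\]
Since $0\le\psi_\chi(t)\le\log_+(t/t_0)$, the directions $\theta'\chi\pm g_*$ are feasible whenever $|\theta'-\theta|\le1$.

Put $g_\pm=\theta\chi\pm g_*$ and $A_n=\{Y_n>\theta\}$. For $0<\eta<1$, \eqref{RY} and $Q(T)=Q^*$ give
\[
\limsup_nP_{n,g_++\eta\chi}(A_n^c)\le\gamma,\qquad \limsup_nP_{n,g_--\eta\chi}(A_n)\le\gamma .
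\]
By \eqref{test}, the limiting total variation distance between $P_{n,g_\pm\pm\eta\chi}$ and $P_{n,g_\pm}$ is $O(\eta)$. So both inequalities also hold for $\eta=0$.

The smallest possible sum of errors for $g_+$ against $g_-$ tends to $2\Phi(-z)=2\gamma$. It is attained by $A_n^*=\{\mathcal L_{n,g_+}>\mathcal L_{n,g_-}\}$. Hence the excess error of $A_n$ tends to zero, that is,
\[
\int_{A_n\triangle A_n^*}|\mathcal L_{n,g_+}-\mathcal L_{n,g_-}|\dd P_{n,0}\to0 .
\]
By \eqref{lan} the integrand converges in law to an almost surely positive variable. Therefore $P_{n,0}(A_n\triangle A_n^*)\to0$.

Since $\chi=1$ on the support of $g_*$, \eqref{lan} also gives
\[
\log\frac{\mathcal L_{n,g_+}}{\mathcal L_{n,g_-}}=2p\Big(\int g_*\Big)(S_n-\theta)+o_p(1),\qquad S_n=\frac{\Delta_n(g_*)}{p\int g_*}.
\]
Here $S_n$ does not depend on $\theta$ and has a non-degenerate normal limit. It follows that $P_{n,0}(\{Y_n>\theta\}\triangle\{S_n>\theta\})\to0$ for every $\theta$. Applying this on a fine finite grid and using the tightness of $S_n$, we get
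\begin{equation}\label{lin}
Y_n=S_n+o_p(1)\qquad\text{under } P_{n,0}.
\end{equation}
By (ii) the same expansion holds for $H^*$, which proves (iii).
\end{proof}

Part (iii) is the sense in which trimming is necessary: near the Pareto law, every minimax estimator behaves to first order like one that ignores the sizes with ranks between $u_-k$ and $u_+k$. The order of the censoring indicators within that block cannot be ignored. The estimator \eqref{Hbk} and the kernel estimators of \cite{BAB21} use the indicators through $p_k$ only, and this rules out exact optimality.

\begin{corollary}\label{labels}
Suppose that $p<1$ and that $\overline G(x)$ is proportional to $x^{-1/\xi_c}$ for large $x$. Let $k$ be a function of $Z_1,\dots,Z_n$, and let $T_n$ be a function of $Z_1,\dots,Z_n$ and $p_k$. Then $Q(T)>Q^*$.
\end{corollary}

\begin{proof}
Work under $F_0$. Given the $Z_i$, the indicators are independent, and they are Bernoulli$(p)$ for observations above a fixed level. Choose four disjoint closed intervals of equal positive length in $(\lambda_*u_-,\lambda_*u_+)$, where $g_*$ is strictly decreasing. They determine four equally large blocks of ranks $j$, of size of order $k_n$, with $j/k_n$ in the respective interval. With probability tending to one, all these observations exceed the fixed level.

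Either the first two blocks lie in $\{j\le k\}$ or the last two lie in $\{j>k\}$. On the above event, exchange the indicators between those two blocks. This changes neither the law of the sample nor $T_n$. If $Q(T)=Q^*$, then by \eqref{lin} it changes $S_n$ by $o_p(1)$.

However, the change in $S_n$ is $k_n^{-1/2}$ times a weighted sum of order $k_n$ conditionally independent differences of Bernoulli$(p)$ variables. By \eqref{lln}, the weights are bounded and bounded away from zero with probability tending to one. The central limit theorem shows that this change is not $o_p(1)$.
\end{proof}

\section{Numerical illustration}\label{s6}

Table~\ref{tab} evaluates \eqref{L}, \eqref{Psitau}, \eqref{tau} and Lemma~\ref{prop}(iii). Its entries are asymptotic constants, not simulation results. For given $r$ they depend on neither $p$ nor $\gamma$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|cc|cc}
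&\multicolumn{3}{c|}{optimal kernel}&\multicolumn{2}{c|}{trimmed Hill}&\multicolumn{2}{c}{Hill}\\
$r$&$u_-$&$u_+$&$I$&$\tau(r)$&$\eff_r$&$\eff_r$&$Q_K/Q^*$\\\hline
$1/4$&0.002&0.989&0.0065&0.002&0.999&0.001&3.04\\
$1/2$&0.031&0.924&0.0790&0.032&0.999&0.071&1.94\\
$1$&0.123&0.835&0.2724&0.134&0.998&0.363&1.40\\
$3/2$&0.207&0.801&0.4128&0.229&0.997&0.566&1.24\\
$2$&0.276&0.789&0.5096&0.307&0.996&0.688&1.16
\end{tabular}
\medskip
\caption{The trimmed block $[u_-,u_+]$, the trimming fraction $\tau(r)$, and worst-case efficiencies.}
\label{tab}
\end{table}

For the customary choice $r=1$, equation \eqref{L} reduces to $L\coth L=2$, so $L\approx1.9150$. The optimal kernel then discards the sizes of $71\%$ of the top $k$ observations, and \eqref{trim} with $b\approx0.134\,k$ is almost as good. The Hill estimator, at its best $\lambda$, needs about $2.76$ times as many observations for the same guarantee.

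For $r=1$, this protection costs nothing under the classical second-order model. If $F\in\mathcal F$ is continuous with $\log(\ell(x)/c)\sim Dx^{-\beta}$, then \eqref{mulim} holds with $\psi(t)=t^r$. This replaces $1+\tau^r/(r+1)$ by $1-\tau^r/(r+1)$ in \eqref{Psitau}. The resulting values are $0.476$ for $\tau=\tau(1)$ and $0.5$ for the Hill estimator, each at its best $\lambda$ for that distribution.

\section{Conclusion}

When only the distribution function is known to be close to a Pareto law, trimming intermediate order statistics is part of the minimax solution. For a given envelope $Dx^{-\beta}$, we identified the block to be trimmed and the exact minimax error, with and without censoring. The simple lower-trimmed Hill estimator is within $4\%$ of full efficiency, provided that its indicators are weighted like its spacings.

Two limitations should be kept in mind. The estimators require $D$ and $\beta$, and for unknown $\beta$ a loss in rate is unavoidable \citep{CK15}. Also, optimality among all estimators was proved for the quantile criterion, whereas for the mean squared error we only compared the kernel estimators \eqref{HK}. It would be interesting to know how much trimming is optimal when $\beta$ is unknown, and which observations should be discarded when the target is a quantile near the threshold.

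\end{document}
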